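# THE CHEN–DAVIS–RUBIN HISTOGRAM INEQUALITY: A ONE-SIDED APPROACH

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: Primary 60E15; Secondary 62G07

Key Words: Empirical measures, data based histograms, dyadic decomposition

## ABSTRACT

Let $\mu_n$ be the empirical measure of $n$ independent observations from the uniform distribution $\mu$ on $[0,1]^d$. Let $Z$ be the supremum of $n\sum|\mu_n(R_j)-\mu(R_j)|$ over partitions of the cube into at most $k$ axis-parallel boxes $R_j$ of aspect ratio at most $1/\delta$. Chen, Davis and Rubin showed that, for fixed $d$ and $\delta$, the tail of $Z/\sqrt{nk}$ decays faster than every exponential, uniformly in $n$ and $k$. We give a short proof of the stronger inequality $P(Z\ge r\sqrt{nk})\le \exp(-kr^2/C^2)$ for $r\ge C=C(d,\delta)$. Its only probabilistic ingredients are the lower tail of the binomial distribution and a union bound. The proof also applies, with a different constant, when $\mu$ has a density on the cube which is bounded, or which lies in $L^a$ for some $a>1$.

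## 1. Introduction

When the cells of a histogram are chosen after the data have been seen, they can follow accidental features of the sample. Chen, Davis and Rubin [2] showed that for a uniform population, and cells which are not too elongated, even the worst choice of $k$ cells has an $L^1$ error of order at most $\sqrt{k/n}$. This paper gives an elementary proof of their theorem which treats all dimensions at once.

Let $\lambda$ be Lebesgue measure on $Q=[0,1]^d$. Let $X_1,\dots,X_n$ be i.i.d. with distribution $\mu$ on $Q$, and let $\mu_n$ be their empirical measure. A *box* is a product of $d$ intervals, whose endpoints may be included or not. For $0<\delta\le1$, let $\mathbb P(d,k,\delta)$ be the set of partitions of $Q$ into at most $k$ boxes, in each of which every edge is at least $\delta$ times the longest edge. When $d=1$ the edge condition is vacuous. Put

$$Z_n(\pi)=n\sum_{R\in\pi}|\mu_n(R)-\mu(R)|,\qquad Z=\sup_{\pi\in\mathbb P(d,k,\delta)}Z_n(\pi).$$

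We shall estimate a measurable majorant of $Z$, so probabilities and expectations involving $Z$ may be read as outer ones. We take the uniform population first.

**Theorem 1.** *Let $\mu=\lambda$. For each $d\ge1$ and $0<\delta\le1$ there is a constant $C=C(d,\delta)$ such that, for all $n,k\ge1$,*

$$P\big(Z\ge r\sqrt{nk}\big)\le \exp(-kr^2/C^2)\quad\text{if } r\ge C.$$

In particular, for every $\beta>0$,

$$P\big(Z\ge r\sqrt{nk}\big)<\beta^r\quad\text{if } r>\max\big(C,\;C^2\log(1/\beta)\big).\tag{1.1}$$

This is Theorem 1 of [2] when $d=1$, and Theorem 2 of [2] when $d\ge2$. Integrating the tail gives the moment inequality of that paper,

$$EZ^p\le C_{p,d,\delta}\,(nk)^{p/2},\qquad p>0.\tag{1.2}$$

The sharpness of (1.2) is discussed at the end of Section 2.

The proof in [2] Poissonizes the sample and covers each cell by dyadic cubes, with a separate estimate for cubes of volume about $1/n$. It controls the oscillation within each cube by the martingale inequalities of Doob and Cairoli, and then estimates exponential moments of the truncated oscillations. Two other proofs are mentioned there, both for $d=1$ only.

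Today the case $d=1$ can be deduced from the Vapnik–Chervonenkis inequality in its logarithm-free form [4], which rests on symmetrization, chaining and a covering number bound. McDiarmid's inequality [6] then turns the bound on $EZ$ into a Gaussian tail. For fixed $d\ge2$ this route needs no condition on the shapes or on the population. However, the usual bound on the VC dimension of unions of $k$ boxes is of order $k\log k$ (see Diakonikolas, Li and Schmidt [5]), and it yields only $\sqrt{nk\log k}$.

Our proof looks only at cells which contain *too few* observations. These account for exactly half of $Z_n(\pi)$. The advantage is that the lower tail of a binomial variable has a Gaussian bound however small its mean is, while the upper tail does not. We can therefore cut the cells into infinitely many dyadic boxes and use one estimate at every scale. There is no smallest scale to treat separately, and no oscillation is left to control.

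The separate ingredients are known. The idea of starting from a grid of about $k$ cubes and summing over finer scales is from [2]. Cutting a box into products of dyadic intervals is standard, and is used for histograms in [5], at the cost of logarithmic factors. A union bound at each scale is the usual chaining device; Aistleitner [1] gives an elementary version for the discrepancy of single boxes. The halving identity is Scheffé's [7], and Proposition 2 below is a familiar form of Chernoff's bound [3]. Our contribution is to combine them in this one-sided way. No result of these papers is assumed in the proofs.

We turn to other populations. If $\mu$ has density $f$ and the cells of $\pi$ have positive volume, then $Z_n(\pi)/n$ is the $L^1$ distance between the histogram based on $\pi$ and the function obtained by averaging $f$ over each cell.

**Theorem 2.** *Let $1<a\le\infty$, and let $\mu$ have a density $f$ on $Q$ with $\|f\|_a\le M<\infty$. Then the conclusion of Theorem 1 holds with a constant $C=C(d,\delta,a,M)$.*

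The case $a=\infty$ gives Theorem 3 of [2], with the error normalized as in $Z_n(\pi)$.

## 2. Proof of Theorem 1

Define the *deficit* of a Borel set $B\subset Q$ by

$$D(B)=n\big(\mu(B)-\mu_n(B)\big).$$

For each sample, $D$ is a finite signed measure with $D(Q)=0$. Put

$$q=\lceil k^{1/d}\rceil,\qquad A=2^d+\delta^{1-d},\qquad K=Aq^d,$$

and note that $k\le q^d\le 2^dk$.

For $j\ge0$, the *dyadic intervals of level $j$* are the $q2^j$ intervals $[\,i/(q2^j),\,(i+1)/(q2^j)\,)$ which partition $[0,1)$. For $m=(m_1,\dots,m_d)\in\{0,1,2,\dots\}^d$, a *dyadic box of type $m$* is a product of dyadic intervals of levels $m_1,\dots,m_d$. Write $|m|=m_1+\dots+m_d$. The boxes of type $m$ divide $[0,1)^d$ into $q^d2^{|m|}$ parts of equal volume.

Let $\mathcal F_m$ be the family of all unions of at most $K$ dyadic boxes of type $m$, including the empty union. This family is finite and does not depend on the sample. Theorem 1 follows from two propositions, of which the first is deterministic.

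**Proposition 1.** *For every sample,*

$$Z\le 2\sum_m\ \max_{B\in\mathcal F_m}D(B).$$

**Proposition 2.** *If $v,x>0$ and $B$ is a fixed Borel set with $\mu(B)\le v$, then*

$$P\big(D(B)>\sqrt{2nvx}\big)\le e^{-x}.$$

*Proof of Proposition 1.* An open interval $I\subset(0,1)$ is the disjoint union of the maximal dyadic intervals contained in it. At most $q|I|$ of these have level $0$. At most two have any given level $j\ge1$. Indeed, the parent of such an interval contains an endpoint of $I$, so there are at most two possible parents, and each has at most one half inside $I$.

Now let $\pi\in\mathbb P(d,k,\delta)$, and let $R\in\pi$ have longest edge $L$, so that $\lambda(R)\ge\delta^{d-1}L^d$. Taking products of the decompositions above, we write the interior $R^\circ$ of $R$ in $\mathbb R^d$ as a disjoint union of dyadic boxes. The number of boxes of any one type is at most

$$\max(2,qL)^d\le 2^d+q^d\delta^{1-d}\lambda(R).$$

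All the cells together thus use at most $2^dk+q^d\delta^{1-d}\le K$ boxes of each type.

Let $U$ be the union of the interiors of the cells with $D(R)>0$. Grouping its dyadic boxes by type, we write $U$ as a disjoint union of sets $U_m\in\mathcal F_m$, one for each $m$. The boundary of a cell has $\mu$ measure zero, so $D(R)\le D(R^\circ)$, even if there are observations on the boundary. Since $\sum_{R\in\pi}D(R)=0$ and $D$ is countably additive,

$$Z_n(\pi)=2\sum_{R:\,D(R)>0}D(R)\le 2D(U)=2\sum_m D(U_m).$$

This proves the proposition. ∎

*Proof of Proposition 2.* Let $p=\mu(B)$ and $s>0$. Since $n\mu_n(B)$ is binomial and $e^{-s}\le1-s+s^2/2$,

$$Ee^{sD(B)}=e^{snp}(1-p+pe^{-s})^n\le \exp\big(np(e^{-s}-1+s)\big)\le e^{nvs^2/2}.$$

Apply Markov's inequality with $s=\sqrt{2x/(nv)}$. ∎

*Proof of Theorem 1.* Every $B\in\mathcal F_m$ satisfies

$$\mu(B)\le v_m:=A2^{-|m|}.\tag{2.1}$$

To count these sets, put $N=q^d2^{|m|}$. Then

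$$\#\mathcal F_m=\sum_{0\le i\le K}\binom Ni\le 2^{K|m|}\big(1+2^{-|m|}\big)^N\le 2^{K|m|}e^{q^d}\le e^{K(|m|+1)}.\tag{2.2}$$

Let $t\ge1$ and $x_m=3tK(|m|+1)$. By (2.1), (2.2) and Proposition 2, the probability that $D(B)>\sqrt{2nv_mx_m}$ for some $m$ and some $B\in\mathcal F_m$ is at most

$$\sum_m e^{-2tK(|m|+1)}=\frac{e^{-2tK}}{(1-e^{-2tK})^d}\le 2^de^{-2tK}\le e^{-tk},$$

where we used $K\ge2^dk$. Outside this event, Proposition 1 gives

$$Z\le2\sum_m\sqrt{2nv_mx_m}=S\sqrt{24\,tnK},\qquad\text{where } S=\sum_m\sqrt{(|m|+1)\,v_m}.\tag{2.3}$$

The sum $S$ depends only on $d$ and $\delta$. It is finite, because $v_m$ decreases geometrically in $|m|$ and at most $(j+1)^d$ types have $|m|=j$.

Put $C=5S\sqrt{2^dA}$. Since $K\le2^dAk$, (2.3) implies $Z<C\sqrt{tnk}$. Taking $t=r^2/C^2$ completes the proof. ∎

**Remark.** For completeness we recall, following the fourth moment argument of [2], why (1.2) has the right order. Suppose that $2\le k\le n$ and that $\mathbb P(d,k,\delta)$ contains a partition $\pi$ into $k$ cells, each of volume at least $1/(2k)$.

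For $R\in\pi$, the centered binomial variable $D(R)$ has variance $\sigma_R^2\ge n/(8k)\ge1/8$, and fourth moment at most $3\sigma_R^4+\sigma_R^2\le11\sigma_R^4$. Hölder's inequality gives $E|D(R)|\ge\sigma_R/\sqrt{11}$, so $EZ_n(\pi)\ge\sqrt{nk/88}$. Also $EZ_n(\pi)^2\le k\sum_R\sigma_R^2\le nk$. By the Cauchy–Schwarz inequality, $Z_n(\pi)$ is at least half its mean with probability at least $(EZ_n(\pi))^2/(4EZ_n(\pi)^2)\ge1/352$. Hence $EZ^p\ge c_p(nk)^{p/2}$ for every $p>0$.

## 3. Proof of Theorem 2

Keep $q$, $A$, $K$ and $\mathcal F_m$ as in Section 2. The proof of Proposition 1 requires of the probability measure $\mu$ only that boundaries of boxes have measure zero, and this holds whenever $\mu$ has a density. Proposition 2 holds for every $\mu$, and (2.2) does not involve $\mu$. So only (2.1) has to be replaced.

Put $\theta=1-1/a>0$, with $\theta=1$ if $a=\infty$. By Hölder's inequality, every $B\in\mathcal F_m$ satisfies

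$$\mu(B)\le\|f\|_a\,\lambda(B)^{\theta}\le v_m:=M\big(A2^{-|m|}\big)^{\theta}.\tag{3.1}$$

These $v_m$ again decrease geometrically in $|m|$, so the sum $S$ in (2.3) is finite and depends only on $d,\delta,a$ and $M$. The proof of Theorem 1 now applies unchanged, with $C=5S\sqrt{2^dA}$. ∎

## References

[1] Aistleitner, C. (2011) Covering numbers, dyadic chaining and discrepancy. *J. Complexity* 27, 531–540.

[2] Chen, J., Davis, B. and Rubin, H. (1986) How non-uniform can a uniform sample be: a histogram approach. *Probab. Theory Related Fields* 73, 245–254. Theorem numbers refer to Technical Report #84-23 (revised), Purdue University, November 1984.

[3] Chernoff, H. (1952) A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493–507.

[4] Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation.* Springer, New York.

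[5] Diakonikolas, I., Li, J. and Schmidt, L. (2018) Fast and sample near-optimal algorithms for learning multidimensional histograms. arXiv:1802.08513.

[6] McDiarmid, C. (1989) On the method of bounded differences. *Surveys in Combinatorics 1989*, Cambridge University Press, 148–188.

[7] Scheffé, H. (1947) A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18, 434–438.
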